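# POLYNOMIAL TESTS FOR THE EXISTENCE OF MAXIMUM LIKELIHOOD BINARY TREES: LOWER BOUNDS FOR THE FULLY SYMMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill, Roch and Rodriguez showed that, for generic data on three leaves under the 2-state symmetric (CFN) model, six polynomial inequalities decide whether the maximum likelihood tree has positive and finite branch lengths. We prove that no other binary tree and fully symmetric model admit such a criterion. For $n\ge3$ leaves and $q\ge2$ states with $(n,q)\ne(3,2)$, the set of data for which the estimate exists in this sense is not semi-algebraic, even up to a null set. This holds whether the topology is fixed or estimated. On a fixed topology it also holds if only finiteness of the branch lengths is required. For fixed $n$ and $q$, a polynomial test that is correct for alignments of length $N$ needs total degree $\Omega((\log N/\log\log N)^{1/3})$, and total degree $(\log N)^{O(1)}$ suffices. The lower bounds persist for generic data arbitrarily close to the model.

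## 1. Introduction and preliminaries

This paper concerns the data for which maximum likelihood fails to return a phylogenetic tree with positive and finite branch lengths. We ask whether such data can be recognized by checking polynomial inequalities in the site pattern frequencies.

Failures occur already on three leaves. Kosta and Kubjas [12] exhibited CFN data for which the likelihood is maximized at an infinite branch length. For the Jukes-Cantor model, Parks and Goldman [13] found that zero and infinite branch lengths are well predicted by pairwise distances. Hobolth and Wiuf [11] showed that likelihood and pairwise estimation agree in the interior of the 3-leaf CFN model. Hill, Roch and Rodriguez [10] then solved the 3-leaf CFN problem for generic data. In their solution, the existence of the estimate and the way in which it degenerates are read off from polynomial inequalities. They suggest that semi-algebraic constraints may help to explain the behavior of maximum likelihood on larger trees.

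An exact criterion is not ruled out by the lack of closed-form solutions. However high the degree of the likelihood equations, quantifier elimination shows that the existence of a *critical point* with positive and finite branch lengths is a semi-algebraic condition on the data. The issue is whether such a point is the global maximum.

In this paper we show that, among binary trees and fully symmetric models, the criterion of [10] has no analogue. We also determine, up to the exponent, how fast the degree of a correct test must grow with the sequence length.

The closest earlier work is on logarithmic Voronoi cells, the sets of data having a given maximum likelihood estimate [3]. Alexandr and Hoşten [4] conjectured that certain Gaussian cells are not semi-algebraic. Alexandr [2] recently proved that the boundary of a cell can be transcendental, with an example in which the model is a curve in the 2-simplex. The idea that a tie between critical values produces a transcendental boundary is therefore not new. We construct such ties between plausible and degenerate phylogenetic trees, carry them to every binary tree, and make the obstruction quantitative.

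The rest of this section fixes the model. Section 2 states the main result, Section 3 discusses it, and Section 4 proves it. Two analytic lemmas are proved in Appendix A.

### 1.1. Data and model of evolution

Let $T$ be an unrooted binary tree with leaf set $[n]$ and edge set $E$, and let $\theta\in[0,1]^E$. In the *fully symmetric $q$-state model*, an arbitrary root receives a uniform state in $[q]$. Along an edge $e$ the state is copied with probability $\theta_e$, and is otherwise resampled uniformly. The state thus changes with *mutation probability* $\frac{q-1}{q}(1-\theta_e)$. The values $\theta_e=1$ and $\theta_e=0$ correspond to branch lengths $0$ and $\infty$.

The case $q=2$, with states written $\pm1$, is the CFN model. The case $q=4$ is the Jukes-Cantor model.

Let $p_\sigma(T,\theta)$ be the probability of the leaf pattern $\sigma\in[q]^n$, and let $\mathcal M_T$ be the set of all distributions $p(T,\theta)$. *Data* are points $s$ of the probability simplex $\Delta$ on $[q]^n$. The frequencies of an alignment of $N$ sites are *data of length $N$*, meaning that $Ns$ is an integer vector.

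### 1.2. The maximum likelihood problem

The log-likelihood is
$$\ell_s(T,\theta)=\sum_\sigma s_\sigma\log p_\sigma(T,\theta),$$
with $0\log0=0$. It attains its maximum on the closed cube. We omit $T$ when it is clear, and write $\partial_e=\partial/\partial\theta_e$.

We use two standard facts without comment. If data converge to a strictly positive $s$, then every limit of maximizers is a maximizer for $s$. If $s$ lies in the model, then every maximizer has $p=s$.

Put
$$H(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].$$

**Theorem 1.1** (from [10, Theorem 2.4]). *Let $(n,q)=(3,2)$ and $B_{ij}=\sum_\sigma s_\sigma\sigma_i\sigma_j$. Suppose that $s$ is strictly positive and the $B_{ij}$ are nonzero and distinct.*

- *There is a maximizer in $(0,1)^3$ if and only if $B_{ij}>0$ and $B_{ij}B_{ik}<B_{jk}$ for all distinct $i,j,k$.*
- *There is a maximizer in $(0,1]^3$ if and only if at least two of the $B_{ij}$ are positive.*
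- *If $B_{12}<0<B_{13},B_{23}$, the maximizer is $(B_{13},B_{23},1)$, and the maximum is $H(B_{13})+H(B_{23})-\log8$.*

## 2. Main result: the degree of a test for existence

### 2.1. Key definitions and notation

**Definition 2.1** (Existence sets).

- $\mathcal E_T$ is the set of data for which some maximizer on $T$ lies in $(0,1)^E$.
- $\mathcal F_T$ is the set of data for which some maximizer on $T$ lies in $(0,1]^E$.
- $\mathcal E$ is the set of data for which some maximizer $(T,\theta)$, over all binary trees on $[n]$, has $\theta\in(0,1)^E$.

**Definition 2.2** (Tests). A *test* is a finite list of real polynomials in $s$, together with an arbitrary rule that answers yes or no from their signs in $\{-,0,+\}$. Its *degree* is the sum of the degrees of the polynomials.

The sets decided by tests are exactly the semi-algebraic sets. For the data it covers, Theorem 1.1 gives tests of degree $9$ for $\mathcal E_T=\mathcal E$ and degree $3$ for $\mathcal F_T$, independently of $N$.

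### 2.2. Assumptions about the data

Restricting the data strengthens a lower bound. Fix any $r>0$ and any polynomial $Z$ that does not vanish identically on $\Delta$. We call $s$ *admissible* if it satisfies the following.

**A.1** Every site pattern has positive frequency.

**A.2** $Z(s)\ne0$.

**A.3** The $\ell^1$-distance from $s$ to $\mathcal M_T$ is less than $r$. For the set $\mathcal E$, use the union of the $\mathcal M_T$.

The first two conditions allow for genericity assumptions like those of [10].

### 2.3. Statement of main result

**Theorem 2.3.** *Let $n\ge3$ and $q\ge2$ with $(n,q)\ne(3,2)$. Let $T$ be a binary tree on $[n]$, and let $\mathcal S$ be one of $\mathcal E_T$, $\mathcal F_T$, $\mathcal E$. Fix $Z$ and $r$. There are constants $c,C>0$ such that the following hold.*

*(i) No test decides $\mathcal S$ for Lebesgue-almost all admissible data.*

*(ii) For all large $N$, every test that decides $\mathcal S$ for all admissible data of length $N$ has degree at least*
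$$c\left(\frac{\log N}{\log\log N}\right)^{1/3}.$$

*(iii) For all large $N$, some test of degree at most $(\log N)^C$ decides $\mathcal S$ for all data of length $N$.*

In (ii) and (iii) the test may depend on $N$. Together with Theorem 1.1, part (i) gives a classification.

**Corollary 2.4.** *For $n\ge3$ and $q\ge2$, each of $\mathcal E_T$, $\mathcal F_T$ and $\mathcal E$ agrees with a semi-algebraic set up to a null set if and only if $(n,q)=(3,2)$.*

## 3. Discussion of novel contribution

Theorem 2.3 shows that the criterion of [10] is lost on adding a single leaf or a single state. It cannot be recovered by using statistics of more than two sequences, by adding inequalities of higher degree, or by discarding non-generic data.

In particular, the predictions of [13] are inequalities between pairwise distances, and hence are semi-algebraic in $s$. For the CFN model, [10] shows that their analogues are exact for generic data. For the Jukes-Cantor model, no finite refinement of them by polynomial conditions is exact.

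The 3-leaf CFN model is special because it is full-dimensional in the simplex of split patterns. An interior critical point must then reproduce the split pattern frequencies, so it is the global maximum. In every other case we find data at which the estimate jumps between a tree of the required kind and a distant degenerate one. Our three basic examples are summarized in Table 1.

| States | Leaves | The estimate jumps from | to | Used for |
|---|---|---|---|---|
| $q\ge3$ | 3 | positive finite lengths | at least two infinite lengths | $\mathcal E_T,\mathcal F_T,\mathcal E$ |
| $q=2$ | 4 | positive finite lengths | two zero pendant lengths | $\mathcal E_T,\mathcal E$ |
| $q=2$ | 4 | a star with finite lengths | an infinite pendant length | $\mathcal F_T$ |

Table 1. The examples of Lemmas 4.5, 4.6 and 4.7.

The examples approach the boundary of the model, where some branches are very long or very short. They do not conflict with consistency at a fixed tree with positive finite branch lengths. Nor is Theorem 2.3 a statement of computational hardness, since an algorithm may evaluate logarithms.

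We do not determine the optimal exponent of $\log N$. We also do not treat other substitution models, or finiteness alone when the topology is estimated.

## 4. Proof of the main result

Section 4.1 defines the kind of tie we need. Sections 4.2 and 4.3 construct such ties on three and four leaves. Section 4.4 transfers them to arbitrary trees, and Section 4.5 proves the theorem. The letters $c,C$ denote positive constants that may change from line to line.

### 4.1. Logarithmic curves and wall points

**Definition 4.1.** A *logarithmic curve* is a holomorphic map $\gamma$ from a complex neighborhood of $(0,1)$ to $\mathbb C^3$, real on $(0,1)$, such that
$$\gamma(t)=\gamma_0(t)+\gamma_1(t)\log(1-t)$$
for real $t<1$ near $1$. Here $\gamma_0,\gamma_1$ are holomorphic near $1$, and the cross product $\gamma_0\times\gamma_1$ is not a scalar function times a constant vector.

For a homogeneous polynomial $P$ on $\mathbb C^3$, let $\|P\|$ be its maximum modulus on the unit ball. The next lemma is a transcendence measure of the kind studied by Coman and Poletsky [8] for graphs of entire functions.

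**Lemma 4.2.** *Let $\gamma$ be a logarithmic curve and $I\subset(0,1)$ a compact interval of positive length. There is a constant $C$ such that every homogeneous $P$ of degree $D\ge1$ satisfies*
$$\max_{t\in I}|P(\gamma(t))|\ \ge\ \exp\big(-CD^3\log(2D)\big)\,\|P\|.$$

The proof is in Appendix A.

A *core tree* $T_0$ is the 3-leaf tree or the quartet $12|34$. It has $k\in\{3,4\}$ leaves, pendant edges $1,\dots,k$, and, if $k=4$, an internal edge $5$. Its data simplex is $\Delta_0$.

**Definition 4.3** (Wall points). Let $s^*\in\Delta_0$ be strictly positive. Suppose its set of maximizers on $T_0$ is $\{\theta^*\}\sqcup K$, with $K$ compact and nonempty. Choose small disjoint closed neighborhoods $\Theta_+$ of $\theta^*$ and $\Theta_-$ of $K$ in the cube, and put
$$\Phi(s)=\max_{\Theta_+}\ell_s-\max_{\Theta_-}\ell_s .$$
Shrinking the neighborhoods does not change $\Phi$ near $s^*$. We call $s^*$ a *wall point* if the following holds.

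**(W)** There is a rational affine plane $\Pi\ni s^*$, in the affine span of $\Delta_0$, on which $\Phi$ is $C^1$ near $s^*$ with nonzero gradient. There are linear coordinates on the linear span of $\Pi$, a logarithmic curve $\gamma$, and $t^*\in(0,1)$ with this property: for $t$ near $t^*$, the vector $\gamma(t)$ is a nonzero multiple of a point $s(t)\in\Pi$ with $\Phi(s(t))=0$, and $s(t^*)=s^*$.

A wall point has *type F* if all coordinates of $\theta^*$ are positive and:

**(F)** For all $s\in\Delta_0$ near $s^*$ and all $\theta\in\Theta_-$ with positive coordinates, some $\partial_e\ell_s(\theta)$ is negative.

It has *type E* if $\theta^*$ lies in the open cube and:

**(E1)** For all $s\in\Delta_0$ near $s^*$, the function $\ell_s$ has no critical point in the intersection of $\Theta_-$ with the open cube.

**(E2)** Every other binary tree on $[k]$ has a smaller maximum likelihood for $s^*$. Moreover, $\partial_3\ell_{s^*}\ne0$ at every point of $K$ with $\theta_1=1$.

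Two of our examples satisfy (W) for the same reason, which we record here and prove in Appendix A.

**Lemma 4.4.** *Suppose that the total masses $f=(f_0,f_1,f_2)$ of three classes partitioning the patterns are linear coordinates on the span of $\Pi$. Let $P_0,P_1,P_2$ be polynomials, positive on $(0,1)$, with $P_j$ vanishing to order exactly $j$ at $1$. For a constant $\kappa$, put $L(t)=(\log P_j(t)-\kappa)_{j=0}^2$. Assume:*

*(a) At $s^*$, the function $t\mapsto f\cdot L(t)$ has a nondegenerate critical point $t^*\in(0,1)$. For $s\in\Pi$ near $s^*$, its value at the nearby critical point is $\Phi(s)$.*

*(b) The vectors $L(t^*)$ and $L'(t^*)$ are linearly independent.*

*(c) The logarithmic derivatives of $P_0$ and $P_2/P_1^2$ are linearly independent.*

*Then (W) holds.*

Below, $\mathbb E$ denotes expectation over a uniform pattern in $[q]^k$, and $\rho_{ij}$ is the product of the $\theta_e$ along the path from $i$ to $j$. If $q^ks=1+g$ and $q^kp=1+h$ with $\|h\|_\infty\le\frac12$, then
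$$\ell_s+k\log q=\mathbb E[gh]-\tfrac12\mathbb E[h^2]+O\big(\|g\|_\infty\|h\|_\infty^2+\|h\|_\infty^3\big).\tag{4.1}$$

### 4.2. A wall point on three leaves

**Lemma 4.5.** *For $q\ge3$, the 3-leaf tree has wall points of both types E and F arbitrarily close to the uniform distribution.*

*Proof.* Put
$$e_{ij}=q\mathbf 1[\sigma_i=\sigma_j]-1,\qquad e_{123}=q^2\mathbf 1[\sigma_1=\sigma_2=\sigma_3]-e_{12}-e_{13}-e_{23}-1 .$$
These four functions have mean zero and are orthogonal, with $\mathbb Ee_{ij}^2=q-1$ and $\mathbb Ee_{123}^2=(q-1)(q-2)$. The model is
$$h=\sum_{i<j}\rho_{ij}e_{ij}+\sqrt{\rho_{12}\rho_{13}\rho_{23}}\;e_{123}.$$
Let $\Pi$ be the plane $g=b(e_{12}+e_{13}+e_{23})+b'e_{123}$.

*The tie.* Take $b=-\beta\varepsilon^2$ and $b'=3\varepsilon/(q-2)$, and write $\rho=\varepsilon^2U$. By (4.1),
$$\frac{\ell_s+3\log q}{(q-1)\varepsilon^4}=G_\beta(U)+O\big((\varepsilon+|\rho|)|U|^2\big),\tag{4.2}$$
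where
$$G_\beta(U)=3\sqrt{U_{12}U_{13}U_{23}}-\beta\sum_{i<j}U_{ij}-\tfrac12|U|^2.$$
If $u$ is the mean of the $U_{ij}$, the inequalities between the geometric, arithmetic and quadratic means give
$$G_{1/2}(U)\le-\tfrac32u(\sqrt u-1)^2,$$
with equality only when the $U_{ij}$ are equal. So $G_{1/2}$ has maximum $0$, attained exactly at $0$ and $\mathbf 1=(1,1,1)$. Its Hessian at $\mathbf 1$ has eigenvalues $-\frac14,-\frac52,-\frac52$.

Let $(\varepsilon,\beta)\to(0,\frac12)$. The data tend to the uniform distribution, so maximizers have $\rho\to0$. At a maximizer, (4.2) is at least its value $0$ at $\rho=0$. Hence $U$ stays bounded and approaches $\{0,\mathbf 1\}$. Near $0$, the expression (4.2) is negative unless $U=0$.

Near $\mathbf 1$, the left side of (4.2) is analytic in $(\varepsilon,\beta,U)$, including at $\varepsilon=0$. It therefore has a unique, nondegenerate maximum there. The maximum value is analytic in $(\varepsilon,\beta)$, and at $(0,\frac12)$ it equals $0$ with $\beta$-derivative $-3$. For each small $\varepsilon>0$ we can thus choose $\beta$ near $\frac12$ so that this value is $0$.

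Call the resulting data $s^*$. Its maximizers are one interior point $\theta^*$ and the set $K=\{\rho=0\}$. For $s\in\Pi$ near $s^*$, uniqueness and symmetry show that the maximizer in $\Theta_+$ has the form $(t,t,t)$.

*Behavior near $K$.* Uniformly for $s\in\Delta_0$ near $s^*$,
$$\sum_i\theta_i\partial_i\ell_s=2\sum_{i<j}\rho_{ij}\,\mathbb E[q^3s\,e_{ij}]+O(|\rho|^{3/2}).$$
At $s^*$ each expectation equals $(q-1)b<0$. So the sum is negative when $\rho\neq0$ is small. Taking $\Theta_-$ to be a small sublevel set of $|\rho|$ gives (F) and (E1). Scaling $\theta$ down to $0$ shows that $\max_{\Theta_-}\ell_s=-3\log q$.

The only point of $K$ with $\theta_1=1$ is $(1,0,0)$, where $\partial_3\ell_{s^*}=(q-1)b\ne0$. This gives (E2).

*Condition (W).* Apply Lemma 4.4 with $\kappa=0$ to the classes of patterns having one, two and three distinct states. At $(t,t,t)$, the values of $q^3p$ on these classes are
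$$P_0=1+3(q-1)t^2+(q-1)(q-2)t^3,$$
$$P_1=(1-t)\big(1+t+(q-2)t^2\big),\qquad P_2=(1-t)^2(1+2t).$$
Condition (a) was shown above.

For (b), let $\bar f$ be the class masses of $p(\theta^*)$. Then $\bar f\cdot L'(t^*)=0$, while $\bar f\cdot L(t^*)$ is a positive Kullback-Leibler divergence. Also $L'(t^*)\neq0$.

For (c), the residues of $P_0'/P_0$ are all positive. The logarithmic derivative of $P_2/P_1^2=(1+2t)/(1+t+(q-2)t^2)^2$ has residues of both signs. ∎

### 4.3. Two wall points on four leaves

In this subsection $q=2$ and $T_0=12|34$, so that
$$16p_\sigma=(1+\rho_{12}\sigma_1\sigma_2)(1+\rho_{34}\sigma_3\sigma_4)+\theta_5(\theta_1\sigma_1+\theta_2\sigma_2)(\theta_3\sigma_3+\theta_4\sigma_4).\tag{4.3}$$

**Lemma 4.6.** *The CFN quartet has wall points of type E arbitrarily close to the model.*

*Proof. Coordinates.* Put $i=\sigma_1\sigma_2$ and $j=\sigma_3\sigma_4$. When $\rho_{12},\rho_{34}\in(0,1)$, we can write (4.3) as
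$$16p_\sigma=(1+i\rho_{12})(1+j\rho_{34})(1+m_{ij}\sigma_1\sigma_3),\qquad (m_{++},m_{-+},m_{+-},m_{--})=(z,xz,yz,xyz).$$
Here
$$z=\frac{\theta_5(\theta_1+\theta_2)(\theta_3+\theta_4)}{(1+\rho_{12})(1+\rho_{34})},\qquad x=\frac{(\theta_1-\theta_2)(1+\rho_{12})}{(\theta_1+\theta_2)(1-\rho_{12})},$$
and $y$ is defined like $x$ from $\theta_3,\theta_4$.

At fixed $\rho_{12}$, the variable $x$ increases with $\theta_1$, with positive derivative, from $-1$ (where $\theta_2=1$) to $1$ (where $\theta_1=1$). So for $\rho_{12},\rho_{34}$ near $\frac13$ and $z\ge0$ small, $(\rho_{12},\rho_{34},x,y,z)$ are smooth coordinates, with $(x,y)$ ranging over $[-1,1]^2$.

*The data.* Fix a small rational $\varepsilon>0$. Let $\Pi$ be the plane, with coordinates $(w,\xi)$, of data $s_\sigma=\frac14(w_{ij}+\xi_{ij}\sigma_1\sigma_3)$, where
$$w_{++}=w,\qquad w_{+-}=w_{-+}=\tfrac23-w,\qquad w_{--}=w-\tfrac13,$$
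$$\xi_{++}=\xi,\qquad \xi_{+-}=\xi_{-+}=0,\qquad\xi_{--}=\varepsilon-\xi.$$
Then $\ell_s+\log16=\lambda(\rho_{12})+\lambda(\rho_{34})+R$, where $\lambda(a)=\frac23\log(1+a)+\frac13\log(1-a)$ and
$$R=\sum_{i,j}\Big[\tfrac12w_{ij}\log(1-m_{ij}^2)+\xi_{ij}\operatorname{artanh}m_{ij}\Big].$$

At $w=\frac49$ and $\xi=\varepsilon=0$, the data equal the model point with $\rho_{12}=\rho_{34}=\frac13$ and $\theta_5=0$. This distribution does not arise on either of the other quartets, whose correlations satisfy $\rho_{12}\rho_{34}\le\rho_{13}\rho_{24}$ or $\rho_{12}\rho_{34}\le\rho_{14}\rho_{23}$. For nearby data, $T_0$ is therefore strictly the best tree. Fix $w_0<\frac49$ close to $\frac49$, and put $\zeta_0=\sqrt{w_0}<\frac23$.

*The tie.* Write $\xi=\varepsilon\zeta$, and let $(\varepsilon,w,\zeta)\to(0,w_0,\zeta_0)$. In the limit $R\le0$, with equality only when all $m_{ij}=0$. So maximizers eventually lie in our coordinate region, and then they have $\rho_{12}=\rho_{34}=\frac13$ exactly. They also have $R\ge0$, which forces $z=O(\varepsilon)$.

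Put $z=\varepsilon\tau$. The function $R/\varepsilon^2$ is analytic at $\varepsilon=0$, where it equals
$$\tau\big(\zeta+(1-\zeta)xy\big)-\tfrac12\tau^2Q,\qquad Q=w+(\tfrac23-w)(x^2+y^2)+(w-\tfrac13)x^2y^2.\tag{4.4}$$
Let $(w,\zeta)=(w_0,\zeta_0)$ and $v=|xy|$. From $x^2+y^2\ge2v$ and $w_0=\zeta_0^2$ we get
$$Q-\big(\zeta_0+(1-\zeta_0)v\big)^2\ \ge\ 2(\tfrac23-\zeta_0)\,v(1-v)\ \ge\ 0 .$$
Hence (4.4) has maximum $\frac12$, attained exactly at
$$(x,y,\tau)=(0,0,1/\zeta_0),\quad(1,1,1),\quad(-1,-1,1).$$
The Hessian at the first point is negative definite, because $\zeta_0(1-\zeta_0)<\frac23-w_0$. At the other two, the outward derivatives in $x$ and in $y$ equal $\frac23-\zeta_0>0$.

These properties persist for nearby $(\varepsilon,w,\zeta)$. The maximum of $R$ near the first point is unique, so the symmetry $(x,y)\mapsto(-x,-y)$ places it at $x=y=0$. It has $z=\xi/w$ and value $wH(\xi/w)$. The maxima near the other two points have $x=y=\pm1$, $z=\varepsilon$, and value $H(\varepsilon)$.

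Define $t^*>0$ by $w_0H(t^*)=H(\varepsilon)$, and let $s^*$ be the point $(w,\xi)=(w_0,w_0t^*)$. Since $H(t)\sim t^2/2$, we have $\xi/\varepsilon\to\zeta_0$. For small $\varepsilon$, the maximizers for $s^*$ are thus one interior point $\theta^*$ and a set $K$ of two boundary points. On $\Pi$ near $s^*$,
$$\Phi=wH(\xi/w)-H(\varepsilon).$$

*The remaining conditions.* We have $\partial\Phi/\partial\xi=\operatorname{artanh}t^*\ne0$ at $s^*$. In the linear coordinates $(1,w,\xi)$, the zero set of $\Phi$ is traced by the multiples of
$$\gamma(t)=\big(H(t),\,H(\varepsilon),\,tH(\varepsilon)\big).$$
Here $\gamma_1=(\frac{1-t}2,0,0)$, and $\gamma_0\times\gamma_1=\frac{1-t}{2}H(\varepsilon)\,(0,t,-1)$. This proves (W).

At the point of $K$ with $x=y=1$, the derivatives of $\ell_{s^*}$ in $\rho_{34}$ and $z$ vanish, and the derivative in $y$ is positive. Since
$$1-y=\frac{2\theta_4(1-\theta_3^2)}{(\theta_3+\theta_4)(1-\rho_{34})},$$
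we have $\partial_3y>0$ there. So $\partial_3\ell_{s^*}>0$. By symmetry, $\partial_4\ell_{s^*}>0$ at the other point of $K$, where $\theta_1=\frac13$. This gives (E2), and (E1) follows by continuity. ∎

**Lemma 4.7.** *The CFN quartet has wall points of type F arbitrarily close to the uniform distribution.*

*Proof.* Fix a small rational $\varepsilon>0$. Let $\Pi$ be the plane
$$g=\varepsilon(\sigma_1+\sigma_2)(\sigma_3+\sigma_4)+b(\sigma_1\sigma_2+\sigma_3\sigma_4)+b'\sigma_1\sigma_2\sigma_3\sigma_4 .$$
These data are invariant under all symmetries of the quartet. Take $b=-\beta\varepsilon$ and $b'=0$, and write $\rho=\varepsilon U$. By (4.1) and (4.3),
$$\frac{\ell_s+\log16}{\varepsilon^2}=G_\beta(U)+O\big((\varepsilon+|\rho|)|U|^2\big),\tag{4.5}$$
where now
$$G_\beta(U)=U_{13}+U_{14}+U_{23}+U_{24}-\beta(U_{12}+U_{34})-\tfrac12|U|^2 .$$
The vector $U$ lies in the closed cone $\{U\ge0:\ U_{13}U_{24}=U_{14}U_{23}\le U_{12}U_{34}\}$.

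*The limiting problem.* Let $\beta_0=2-\sqrt3$. On this cone, write $U_{ij}=\tau a_ia_j$ for $i\le2<j$, where $\tau\ge0$ and $(a_1,a_2)$, $(a_3,a_4)$ are nonnegative unit vectors. Put $x=\sqrt{2a_1a_2}$, $y=\sqrt{2a_3a_4}$ and $v=xy$, all in $[0,1]$. Then $U_{12}U_{34}\ge\tau^2v^2/4$, and
$$U_{13}+U_{14}+U_{23}+U_{24}=\tau\sqrt{(1+x^2)(1+y^2)}\le\tau\sqrt{2+2v^2}.$$
Therefore
$$G_{\beta_0}(U)\le\tau\big(\sqrt{2+2v^2}-\beta_0v\big)-\frac{\tau^2(2+v^2)}4\le\frac{(\sqrt{2+2v^2}-\beta_0v)^2}{2+v^2}\le1 .$$
The last inequality holds because
$$\frac{\sqrt{2+2v^2}-\sqrt{2+v^2}}{v}=\frac v{\sqrt{2+2v^2}+\sqrt{2+v^2}}$$
increases strictly to $\beta_0$ at $v=1$.

Equality throughout requires $v\in\{0,1\}$, and it holds at five points. One is the *star point*, where every $U_{ij}$ equals $\alpha=1/\sqrt3$. The others are four symmetric *path points*, one of which has $U_{13}=U_{23}=1$ and all other entries $0$.

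At $\theta=(\varepsilon,\varepsilon,1,0,1)$, the left side of (4.5) is $2H(\varepsilon)/\varepsilon^2$, which tends to $1$. As in Lemma 4.5, when $(\varepsilon,\beta)\to(0,\beta_0)$, the vectors $U$ of all maximizers approach these five points.

*Near a path point.* Suppose $U$ is near the path point above, so that $\theta_3>0$. We have $\theta_1\theta_5\le\theta_3U_{12}/U_{23}$ and $\theta_2\theta_5\le\theta_3U_{12}/U_{13}$. Hence (4.3) gives $\partial_4h=\theta_3(\sigma_3\sigma_4+o(1))$. Since $\mathbb E\,\partial_4h=0$ and $g,h=O(\varepsilon)$,
$$\partial_4\ell_s=\mathbb E\Big[\frac{(g-h)\,\partial_4h}{1+h}\Big]=\varepsilon\theta_3\big(-\beta_0+o(1)\big)<0 .\tag{4.6}$$
So a maximizer there has $\theta_4=0$.

Setting any pendant parameter to $0$ leaves a 3-leaf problem with correlations $b,\varepsilon,\varepsilon$. For all strictly positive $s\in\Pi$ with $b<0$, the maximum of $\ell_s$ on such a face is $2H(\varepsilon)-\log16$. This follows from Theorem 1.1 and continuity of the maximum in the data.

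*Near the star point.* Here $\theta_i=\sqrt\varepsilon X_i$ for $i\le4$, with $X_i^2$ near $\alpha$, and $\theta_5$ is near $1$. The left side of (4.5) is analytic in $(\varepsilon,\beta,X,\theta_5)$. At the limit point its $\theta_5$-derivative is $4\alpha(1-\alpha)>0$. Its Hessian in $X$ has the negative eigenvalues
$$-6\alpha,\qquad-\alpha-\beta_0-2,\qquad\beta_0-\alpha\ \text{(twice)}.$$
So the nearby maximum is unique, has $\theta_5=1$, and is nondegenerate in $X$. By symmetry it has $\theta_1=\dots=\theta_4=\sqrt t$.

Its value is analytic in $(\varepsilon,\beta)$, and at $(0,\beta_0)$ it equals $1$ with $\beta$-derivative $-2\alpha$. We can therefore choose $\beta=\beta_0+O(\varepsilon)$ so that this value is $2H(\varepsilon)/\varepsilon^2$. This defines $s^*$ and the star $\theta^*$. Let $K$ be the set of the other maximizers.

At each point of $K$ some pendant parameter is zero and, by (4.6), has a negative derivative. Let $\Theta_-$ be a finite union of small boxes about points of $K$. Then (F) holds by continuity, and $\max_{\Theta_-}\ell_s=2H(\varepsilon)-\log16$ for $s\in\Pi$ near $s^*$.

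*Condition (W).* Apply Lemma 4.4 to the classes of patterns whose states split $4{:}0$, $3{:}1$ and $2{:}2$. Their masses are coordinates, since $f_0=(1+4\varepsilon+2b+b')/8$ and $f_1=(1-b')/2$ on $\Pi$. Take $\kappa=2H(\varepsilon)$ and
$$P_0=1+6t+t^2,\qquad P_1=1-t^2,\qquad P_2=(1-t)^2 .$$
Condition (a) follows from the uniqueness and nondegeneracy just shown. Since $t^*=\alpha\varepsilon+O(\varepsilon^2)$, at $t=t^*$ we have $\kappa=3t^2+O(t^3)$ and
$$L'=(6,0,-2)+O(t),\qquad L-tL'=t^2(14,-2,-2)+O(t^3).$$
This gives (b). Finally, $P_2/P_1^2=(1+t)^{-2}$ and $P_0(-1)\ne0$, which gives (c). ∎

### 4.4. From core trees to arbitrary trees

Choose a core $T_0$ inside $T$: either a vertex with its three edges, or an internal edge with its four adjacent edges. Rooted binary trees hang from the leaves of $T_0$. Let $C_1,\dots,C_k$ be their leaf sets. When $\mathcal S=\mathcal E$ we are free to choose $T$, and we choose it with $|C_2|=\dots=|C_k|=1$.

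Each non-core edge determines a *cluster*, the set of leaves below it, which is a proper subset of some $C_i$. Let $\mathcal B$ be the family of clusters of $T$, and let $J=|\mathcal B|$.

Let $\Lambda_\delta:\Delta_0\to\Delta$ be the linear map that draws a core pattern and runs the process down the hanging trees, with mutation probability $\delta$ on every edge. It maps $\mathcal M_{T_0}$ into $\mathcal M_T$ and does not increase $\ell^1$-distances.

**Lemma 4.8** (Transfer). *Let $s^*$ be a wall point, of type F if $\mathcal S=\mathcal F_T$ and of type E otherwise. For all sufficiently small $\delta>0$, all $s$ in a fixed neighborhood of $s^*$, and all $s'\in\Delta$ with $\|s'-\Lambda_\delta s\|_1\le\delta^2$,*
$$\Phi(s)\ge\sqrt\delta\ \Longrightarrow\ s'\in\mathcal S,\qquad\qquad\Phi(s)\le-\sqrt\delta\ \Longrightarrow\ s'\notin\mathcal S .$$

*Proof.* Call a parameter *good* if it lies in the cube used to define $\mathcal S$. Take any sequence with $\delta\to0$ and $s\to s^*$, along which either $\Phi(s)\ge\sqrt\delta$ (the *positive case*) or $\Phi(s)\le-\sqrt\delta$ (the *negative case*). Let $(T',\theta')$ be any maximizers for $s'$, with distributions $p'$. Unless $\mathcal S=\mathcal E$, we have $T'=T$.

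It suffices to show that, along a subsequence, $\theta'$ is good in the positive case and not good in the negative case. We may assume that $T'$ is fixed and that $\theta'$ converges.

For a core pattern $\sigma$, let $\hat\sigma$ give the state $\sigma_i$ to every leaf of $C_i$. Then $s'_{\hat\sigma}=s_\sigma+O(\delta)$, and all other patterns have total mass $O(\delta)$. Put $\eta=\delta\log(1/\delta)$.

Let $S_i$ be the subtree of $T'$ spanned by $C_i$. Reset the parameters on each $S_i$ to $1$, and restrict to one representative leaf from each $C_i$. This yields a tree on $[k]$ with parameters $\theta$.

**Claim 1.** *The mutation probabilities on the $S_i$ are $O(\eta)$, and the restricted tree is $T_0$. In the positive case $\theta\to\theta^*$. In the negative case $\theta$ tends to a point of $K$.*

*Proof of Claim 1.* Let $V(s)$ be the maximum of $\ell_s$ on $T_0$. When $\mathcal S=\mathcal E$, condition (E2) shows that it is also the maximum over all binary trees on $[k]$. Extend a maximizer for $s$ to $T$, using mutation probability $\delta$ on the non-core edges. Every pattern then has probability at least $c\delta^J$, and so
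$$\ell_{s'}(T',\theta')\ge V(s)-O(\eta).$$
All terms of a log-likelihood are nonpositive. Hence the $p'_{\hat\sigma}$ are bounded away from zero, and
$$\sum_\sigma s_\sigma\log p'_{\hat\sigma}\ge V(s)-O(\eta).$$

The marginal $\tilde p$ of $p'$ on the representatives satisfies $\tilde p_\sigma\ge p'_{\hat\sigma}$ and $\sum_\sigma s_\sigma\log\tilde p_\sigma\le V(s)$. It follows that $\sum_\sigma(\tilde p_\sigma-p'_{\hat\sigma})=O(\eta)$. This sum is the probability that some $C_i$ is not monochromatic. It bounds the mutation probability of any edge between two leaves of the same $C_i$, which proves the first assertion.

Consequently the restricted tree has $\ell_s(\theta)\ge V(s)-O(\eta)$. Its limit is a maximizer for $s^*$, so the tree is $T_0$, and eventually $\theta\in\Theta_+\cup\Theta_-$. Since $\eta=o(\sqrt\delta)$, the sign of $\Phi(s)$ determines which of the two sets contains $\theta$. □

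Say that $T'$ is *separated* if each $C_i$ is one side of an edge. This is automatic unless $\mathcal S=\mathcal E$.

**Claim 2.** *If $T'$ is not separated, then we are in the negative case and $\theta'$ is eventually not good.*

*Proof of Claim 2.* Here only $C_1$ has more than one leaf, and at least two edges leave $S_1$. The subtree spanned by the other leaves then meets $S_1$, so $\theta_1=1$. By Claim 1 we are in the negative case, and $\theta$ tends to some $\theta^\infty\in K$ with $\theta_1^\infty=1$. Also, $\theta_3$ is the parameter in $T'$ of the pendant edge to the single leaf of $C_3$.

Suppose $\theta'$ is good, and differentiate $\ell_{s'}$ in this parameter. The contribution of the patterns $\hat\sigma$ tends to $\partial_3\ell_{s^*}(\theta^\infty)$, which is nonzero by (E2).

For any other pattern $\omega$, let $\pi$ be the conditional probability of its state at this leaf, given its other states. Then $\partial_3\log p'_\omega=\partial_3\log\pi$. Since $\pi$ is affine in $\theta_3$ with values in $[0,1]$, we have $|\partial_3\log\pi|\le1/\pi$.

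Condition further on all states in $S_1$. By the Markov property, the law of the leaf becomes a conditional law of leaf $3$ under $p(T_0,\theta)$. Averaging gives $\pi\ge\min_\sigma p_\sigma(T_0,\theta)\ge c$. So the other patterns contribute $O(\delta)$. The derivative is therefore eventually nonzero, which is impossible at an interior maximizer. □

From now on $T'$ is separated. It consists of the core $T_0$, with parameters $\theta$, and rooted trees on the $C_i$. Write $p=p(T_0,\theta)$.

**Claim 3.** *In the negative case, $\theta'$ is eventually not good.*

*Proof of Claim 3.* We have $p'_\omega=\sum_\sigma p_\sigma\,\nu(\omega\mid\sigma)$, where the kernel $\nu$ does not depend on $\theta$. As in the EM algorithm, the $\theta$-gradient of $\ell_{s'}$ equals $\nabla\ell_{\bar s}(\theta)$ for the imputed core data
$$\bar s_\sigma=\sum_\omega s'_\omega\,\frac{p_\sigma\nu(\omega\mid\sigma)}{p'_\omega}.$$
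The term $\omega=\hat\sigma$ tends to $s^*_\sigma$, and $\bar s$ has total mass $1$. So $\bar s\to s^*$. Since $\theta\in\Theta_-$, a good maximizer would contradict (E1) or (F). □

**Claim 4.** *In the positive case, $\theta'$ is good along a subsequence.*

*Proof of Claim 4.* For type F this follows from Claim 1. For type E it remains to show that no non-core mutation probability is zero.

For each nonempty proper subset $B$ of a set $C_i$, put $\bar B=C_i\setminus B$. Let $\mu_B$ be the mutation probability above $B$ in $T'$, with $\mu_B=0$ if $B$ is not a cluster of $T'$. The total $\mu=\sum_B\mu_B$ is $O(\eta)$, so $\mu^2=o(\delta)$.

Let $\sigma,\sigma'$ be core patterns that differ exactly at $i$. Let $\omega(B,\sigma,\sigma')$ be obtained from $\hat\sigma$ by giving $B$ the state $\sigma'_i$. Counting histories with at most one non-core mutation gives
$$p'_{\hat\sigma}=(1-\mu)p_\sigma+O(\mu^2),\qquad p'_{\omega(B,\sigma,\sigma')}=\frac{\mu_Bp_\sigma+\mu_{\bar B}p_{\sigma'}}{q-1}+O(\mu^2).\tag{4.7}$$
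Similarly, up to $O(\delta^2)$, the data $s'$ are the following mixture. Draw $\sigma$ from $s$. With probability $1-J\delta$, output $\hat\sigma$. For each $B\in\mathcal B$, with probability $\delta$, output $\omega(B,\sigma,\sigma')$, where $\sigma'_i$ is uniform among the other $q-1$ states.

Compare $p'$ with $p^\circ=\Lambda_\delta p\in\mathcal M_T$. By maximality,
$$0\le\sum_\omega s'_\omega\log(p'_\omega/p^\circ_\omega).$$
We split this sum into three parts.

- The patterns $\hat\sigma$ contribute $J\delta-\mu+o(\delta)$.
- The patterns $\omega(B,\sigma,\sigma')$ with $B\in\mathcal B$ have $s'_\omega=O(\delta)$, $p'_\omega\le\mu$ and $p^\circ_\omega\ge c\delta$.
- All remaining patterns contribute at most $O(\delta^2\log(1/\delta))$.

Hence $\mu/\delta\le C+C\log(2+\mu/\delta)$, and $\mu/\delta$ is bounded. Pass to a subsequence along which $\mu_B/\delta\to a_B$ for every $B$. Dividing the inequality by $\delta$ and using (4.7) gives $\Psi(a)\ge\Psi(\mathbf 1_{\mathcal B})$, where
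$$\Psi(a)=\sum_{B\in\mathcal B}\mathbf E\log\big(a_Bp^*_\sigma+a_{\bar B}p^*_{\sigma'}\big)-\sum_Ba_B .$$
Here $p^*=p(T_0,\theta^*)$, and $\mathbf E$ averages over $\sigma$ drawn from $s^*$ and $\sigma'$ drawn as above.

We show that $\mathbf 1_{\mathcal B}$ is the unique maximizer of $\Psi$ on the nonnegative orthant. The function is a sum over pairs $\{B,\bar B\}$. A pair disjoint from $\mathcal B$ contributes $-a_B-a_{\bar B}$, which is maximal only at zero.

Every other pair contributes a strictly concave function. Indeed, if $p^*_{\sigma'}/p^*_\sigma$ were constant, the constant would be $1$, and leaf $i$ would be independent of the other leaves. This is false because $\theta^*$ is interior. It remains to check that the gradient vanishes at $\mathbf 1_{\mathcal B}$.

If both $B$ and $\bar B$ belong to $\mathcal B$, each partial derivative at $(1,1)$ is
$$\mathbf E\frac{p^*_\sigma}{p^*_\sigma+p^*_{\sigma'}}+\mathbf E\frac{p^*_{\sigma'}}{p^*_\sigma+p^*_{\sigma'}}-1=0 .$$
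If only $B$ does, the partial derivatives at $(1,0)$ are $0$ and
$$\mathbf E\frac{p^*_{\sigma'}}{p^*_\sigma}-1=-\frac q{q-1}\,\theta_i^*\,\partial_i\ell_{s^*}(\theta^*)=0 .$$
The first equality holds because uniformly resampling the state at leaf $i$ is the same as setting $\theta_i=0$, and $p$ is affine in $\theta_i$.

Thus $a=\mathbf 1_{\mathcal B}$. Eventually every $B\in\mathcal B$ is a cluster of $T'$ with $\mu_B>0$. Since $T'$ has exactly $J$ non-core edges, $T'=T$ and $\theta'$ is good. □

Claims 2, 3 and 4 cover all cases. ∎

### 4.5. Final analysis

*Proof of Theorem 2.3(ii).* If $q\ge3$, take a wall point from Lemma 4.5. If $q=2$, then $n\ge4$, and we take one from Lemma 4.6 or 4.7. Choose it within $r/2$ of $\mathcal M_{T_0}$.

Parameterize $\Pi$ as $s_x=v_0+x_1v_1+x_2v_2$, where the $v_j$ are rational vectors with a common denominator $d$. For large $N$, put
$$M=\lfloor N^{1/(J+4)}\rfloor,\qquad\delta=1/M,\qquad N_0=dM\big((q-1)M\big)^J .$$
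Then $N_0/N=O(\delta^3)$, and $N_0\Lambda_\delta s_x$ is an integer vector whenever $x\in\delta\mathbb Z^2$.

Write $N=jN_0+N_1$ with $N_0\le N_1<2N_0$. For a nonnegative integer vector $y$ with sum $N_1$, define
$$s'_x=\frac{jN_0\Lambda_\delta s_x+y}N .$$
Since $N_1\ge\deg Z$, a nonzero polynomial of degree at most $\deg Z$ on the hyperplane of sum $N_1$ cannot vanish at all such $y$. So we can choose $y$ for which $Z(s'_x)$ is not identically zero in $x$.

For grid points $x\in\delta\mathbb Z^2$ with $s_x$ near $s^*$, the vector $s'_x$ is data of length $N$. It satisfies A.1 and A.3, and
$$\|s'_x-\Lambda_\delta s_x\|_1=O(\delta^3).\tag{4.8}$$

Suppose a test of degree $D$ is correct on admissible data of length $N$. Substitute $s'_x$ into its polynomials and into $Z$, and discard those that become identically zero. Let $P$ be the product of the rest, regarded as a polynomial on $\Pi$. Homogenize $P$ to degree $D'=D+\deg Z+1$ on the span of $\Pi$, and normalize it so that $\|P\|=1$.

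Fix a small compact interval $I$ about $t^*$. By (W), for each $t\in I$ there are grid points $x_\pm$ such that $s_{x_\pm}$ lie within $O(\sqrt\delta)$ of $s(t)$ and $\pm\Phi(s_{x_\pm})\ge\sqrt\delta$. By Lemma 4.8, $s'_{x_+}\in\mathcal S$ and $s'_{x_-}\notin\mathcal S$.

Either $Z$ vanishes at one of these two points, or the test answers them differently. In both cases $P$ has a zero on the segment from $s_{x_+}$ to $s_{x_-}$. By Cauchy's estimates, the gradient of $P$ is at most $C^{D'}$ on a fixed bounded set. Therefore
$$\max_{t\in I}|P(\gamma(t))|\le C^{D'}\sqrt\delta .$$
Lemma 4.2 now gives $D'^3\log(2D')\ge c\log M$, and $\log M\ge c\log N$. This implies (ii). ∎

*Proof of Theorem 2.3(i).* Suppose a test is correct for almost all admissible data. We may assume that none of its polynomials vanishes identically on $\Delta$. Run the preceding argument with $Z$ replaced by its product $Z'$ with these polynomials.

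Where $Z'\ne0$, the answer of the test is locally constant. By (4.8) and Lemma 4.8, membership in $\mathcal S$ is locally constant at $s'_{x_\pm}$. So the test is correct at $s'_{x_\pm}$ whenever $Z'$ does not vanish there, which is all that the argument used. Its fixed degree then satisfies the bound in (ii) for every large $N$, a contradiction. ∎

For the upper bound we use the following two results.

- *Linear forms in logarithms* [6]. Let $\alpha_1,\dots,\alpha_l$ be positive algebraic numbers in a field of degree at most $d$, with logarithmic heights at most $h\ge1$. Let $b_1,\dots,b_l$ be integers of absolute value at most $N\ge3$. Then $\sum b_i\log\alpha_i$ is either zero or has absolute value at least $\exp(-C(l,d)\,h^l\log N)$.
- *Quantifier elimination* [7, Chapter 14]. A first-order formula over $\mathbb R$ in a fixed number of variables, involving $m$ polynomials of degree at most $D$, is equivalent to a quantifier-free formula involving $(mD)^{O(1)}$ polynomials of degree $D^{O(1)}$.

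Linear forms in logarithms were used to compare products of powers in [9].

*Proof of Theorem 2.3(iii).* Fix a permitted tree, an open face of its cube, and a support for $s$. Consider the pairs $(s,\theta)$ for which $\ell_s(\theta)$ is finite and $\theta$ is a critical point of $\ell_s$ on that face. They form a semi-algebraic set defined over $\mathbb Q$.

Take a cylindrical decomposition of this set over $\mathbb Q$, with the $s$-coordinates first [7, Chapter 5]. The fiber of each cell over $s$ is connected by piecewise smooth paths of critical points, so $\ell_s$ is constant on it. Each cell also has a section that is semi-algebraic over $\mathbb Q$.

Doing this for all choices gives finitely many partial maps $s\mapsto p^{(j)}(s)$ into the model, semi-algebraic over $\mathbb Q$. Label $j$ *good* if its face lies in the cube defining $\mathcal S$. Every maximizer is a critical point on its own face. So $s\in\mathcal S$ if and only if a good $j$ attains the largest of the values
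$$V_j(s)=\sum_{\sigma:\,s_\sigma>0}s_\sigma\log p^{(j)}_\sigma(s).$$

Each $p^{(j)}_\sigma(s)$ is a root of a nonzero specialization at $s$ of one of finitely many fixed integer polynomials. For data of length $N$, it therefore has bounded degree and logarithmic height $O(\log N)$. If it is nonzero, it is at least $N^{-C}$. By the bound on linear forms, two values $V_j(s)$ are either equal or differ by at least $\eta=\exp(-(\log N)^C)$.

On each of the $O(\log N)$ dyadic intervals covering $[N^{-C},1]$, replace the logarithm by a Taylor polynomial of degree $O(\log(1/\eta))$ with error less than $\eta/8$. Call the resulting values $\tilde V_j$. Then $s\in\mathcal S$ if and only if some good $j$ satisfies $\tilde V_j>\tilde V_{j'}-\eta/2$ for every $j'$ defined at $s$.

This is a first-order formula in a bounded number of variables, with $(\log N)^{O(1)}$ polynomials of degree $(\log N)^{O(1)}$. Quantifier elimination turns it into the required test. ∎

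## References

[1] L. V. Ahlfors. *Conformal Invariants: Topics in Geometric Function Theory*. McGraw-Hill, 1973.

[2] Y. Alexandr. Boundaries of logarithmic Voronoi cells can be transcendental. arXiv:2608.18434, 2026.

[3] Y. Alexandr and A. Heaton. Logarithmic Voronoi cells. arXiv:2006.09431, 2020.

[4] Y. Alexandr and S. Hoşten. Logarithmic Voronoi cells for Gaussian models. arXiv:2203.01487, 2022.

[5] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[6] A. Baker and G. Wüstholz. Logarithmic forms and group varieties. *J. Reine Angew. Math.*, 442:19–62, 1993.

[7] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[8] D. Coman and E. A. Poletsky. Transcendence measures and algebraic growth of entire functions. arXiv:math/0403420, 2004.

[9] K. Etessami, A. Stewart, and M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Trans. Comput. Theory*, 6(2), 2014.

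[10] M. Hill, S. Roch, and J. I. Rodriguez. Maximum likelihood estimation for unrooted 3-leaf trees: an analytic solution for the CFN model. *Bull. Math. Biol.*, 86, 2024.

[11] A. Hobolth and C. Wiuf. Maximum likelihood estimation and natural pairwise estimating equations are identical for three sequences and a symmetric 2-state substitution model. *Theoretical Population Biology*, 2024.

[12] D. Kosta and K. Kubjas. Maximum likelihood estimation of symmetric group-based models via numerical algebraic geometry. *Bull. Math. Biol.*, 81(2):337–360, 2019.

[13] S. L. Parks and N. Goldman. Maximum likelihood inference of small trees in the presence of long branches. *Systematic Biology*, 63(5):798–811, 2014.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 4.2

We continue a bound on $P\circ\gamma$ around $t=1$ for $D$ turns, and then interpolate between the branches of the logarithm.

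We use the two-constants theorem [1, 5] in the following form. If a holomorphic function is bounded by $1$ on a domain and by $\eta\le1$ on a segment in it, then it is bounded by $\eta^c$ on any given compact subset. The constant $c>0$ depends only on the three sets.

Normalize $\|P\|=1$, and let $\eta=\max_I|P\circ\gamma|$. We may assume $\eta\le1$. Choose $a>0$ so small that $\gamma_0,\gamma_1$ are holomorphic and bounded on $|t-1|<a$ and represent $\gamma$ on $(1-a,1)$. For $\operatorname{Re}z>0$, put
$$t(z)=1-ae^{-z},\qquad\Gamma(z,\lambda)=\gamma_0(t(z))+(\log a-\lambda)\,\gamma_1(t(z)).$$
Then $\Gamma$ is $2\pi i$-periodic in $z$, and $\Gamma(z,z)=\gamma(t(z))$ for real $z>0$.

*An open image.* The Jacobian of $(u,\lambda,t)\mapsto u(\gamma_0+\lambda\gamma_1)$ is $u^2\,\nu\cdot(\gamma_0'+\lambda\gamma_1')$, where $\nu=\gamma_0\times\gamma_1$. Suppose it vanished identically. Differentiating $\nu\cdot\gamma_0=\nu\cdot\gamma_1=0$ would give $\nu'\cdot\gamma_0=\nu'\cdot\gamma_1=0$. Then $\nu'$ would be parallel to $\nu$, so $\nu$ would have constant direction, contrary to Definition 4.1.

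Hence there are a real $z_0>0$ and a number $\lambda_0$ such that $(u,z,\lambda)\mapsto u\Gamma(z,\lambda)$ is locally invertible at $(1,z_0,\lambda_0)$.

*Propagation of smallness.* For a suitable $C_1\ge1$, the function
$$Y(z)=\frac{P(\Gamma(z,z))}{(C_1(1+z))^D}$$
is holomorphic and bounded by $1$ on the right half-plane. Put $\phi(z)=(z-z_0)/(z+z_0)$, and let $W$ be the closed disc $\{|\phi|\le\frac12\}$.

Apply the two-constants theorem to $P\circ\gamma/C^D$, on a neighborhood of a real segment containing $I$ and $t([1,2])$. Then apply it to $Y$ and the segment $[1,2]$. This gives
$$\eta_1:=\max_W|Y|\le C^D\eta^c.\tag{A.1}$$

On the annulus $\frac12<|\phi|<1$, the maximum principle gives $|Y|\le\eta_1^{\log_2(1/|\phi|)}$. For $z\in W$ and $0\le j\le D$,
$$1-|\phi(z+2\pi ij)|^2=\frac{4z_0\operatorname{Re}z}{|z+2\pi ij+z_0|^2}\ge\frac c{D^2}.$$
By periodicity, we conclude that
$$|P(\Gamma(z,z+2\pi ij))|\le(CD)^D\eta_1^{c/D^2}.$$

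*Interpolation.* For fixed $z\in W$, the function $\lambda\mapsto P(\Gamma(z,\lambda))$ is a polynomial of degree at most $D$. We have just bounded it at $D+1$ nodes, which have modulus $O(D)$ and mutual distances at least $1$. Lagrange interpolation gives
$$|P(u\Gamma(z,\lambda))|\le(CD)^{2D}\eta_1^{c/D^2}\qquad(|u|\le2,\ z\in W,\ |\lambda-\lambda_0|\le1).$$
These points cover a fixed ball in $\mathbb C^3$. By Cauchy's estimates, $\|P\|$ is at most $C^D$ times the maximum of $|P|$ on that ball. Hence
$$1\le(CD)^{2D}\eta_1^{c/D^2},$$
so $\log(1/\eta_1)\le CD^3\log(2D)$. The lemma follows from (A.1). ∎

### A.2. Proof of Lemma 4.4

Let $f^*$ be the class masses of $s^*$. By (a) and the implicit function theorem, $\Phi$ is analytic on $\Pi$ near $s^*$. Its differential at $s^*$ is the restriction of $L(t^*)$ to vectors of sum zero.

Since $\Phi(s^*)=0$, the vector $f^*$ is orthogonal to both $L(t^*)$ and $L'(t^*)$. In particular, the nonzero vector $L(t^*)$ is not a multiple of $(1,1,1)$. So the differential is nonzero.

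Put $\gamma=(1-t)\,L\times L'$. By (b), $\gamma(t^*)$ is a nonzero multiple of $f^*$. For $t$ near $t^*$, normalize $\gamma(t)$ to have sum $1$. The result $f$ is near $f^*$ and satisfies $f\cdot L'(t)=f\cdot L(t)=0$. By (a), $\Phi$ vanishes there.

It remains to show that $\gamma$ is logarithmic. Write $L=\tilde L+m\log(1-t)$, where $m=(0,1,2)$ and $\tilde L$ is holomorphic near $1$. Put
$$\chi=(1-t)L'=(1-t)\tilde L'-m .$$
Then $\gamma_0=\tilde L\times\chi$ and $\gamma_1=m\times\chi$, so
$$\gamma_0\times\gamma_1=(1-t)\det(\tilde L,m,\tilde L')\,\chi .$$
Up to sign, the determinant is the Wronskian of $\log P_0-\kappa$ and $\log(P_2/P_1^2)+\kappa$. By (c) it is not identically zero.

The first coordinate of $\chi$ is $(1-t)P_0'/P_0$, which vanishes at $1$ but not identically. The second coordinate equals $-1$ at $t=1$. So $\chi$ does not have constant direction, and $\gamma$ is a logarithmic curve. ∎
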